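# CONVERSE DUALITY WITHOUT INVEXITY FOR REGULAR MULTIOBJECTIVE CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum principle is derived for the Wolfe and Mond-Weir type duals of a multiobjective control problem with fixed end points, at points where the Hessian of the Hamiltonian in the control is nonsingular. It yields converse duality with no closed range or invexity hypothesis. A weakly efficient solution of the Wolfe dual gives a globally properly efficient solution of the primal problem under two conditions: the Hamiltonian is regularly minimized in the control, and a local condition weaker than positive definiteness of its Hessian holds. The same is true for the Mond-Weir dual if the gradients of the objectives are positively independent. When the dynamics are affine, the constraints concave and the costs strongly convex in the control, Wolfe duality holds for all subintervals, end points and right hand sides if and only if the minimized Hamiltonian is convex in the state.

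2020 *Mathematics Subject Classification.* 90C46, 90C29, 49N15.

*Key words and phrases.* Multiobjective control problems, converse duality, invexity, proper efficiency, maximum principle, Arrow's condition.

## 1. Introduction

Duality theorems for control problems were proved under convexity by Mond and Hanson [9], and under invexity by Mond and Smart [10]. Gulati, Husain and Ahmed [4] extended them to several objectives. Their converse theorem [4, Theorem 4.3] starts from a properly efficient dual solution and requires a weak* closed range condition, a definite Hessian and invexity. Later work, such as [1, 5], uses wider classes of generalized invex functions. Necessary and sufficient conditions have been given in terms of the existence of an invexity kernel [2, 8], and fully convex problems are covered by Rockafellar's theory [14]. All converse theorems known to us for Wolfe or Mond-Weir duals of control problems obtain global optimality from some assumed form of convexity.

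We show that, for problems regular in the control, no such assumption on the state is needed. Efficiency in the dual itself forces the Lagrangian to have a global minimum. Theorem 4.2 removes the closed range and invexity hypotheses of [4], allows singular Hessians under a local minimality condition, and needs only weak efficiency. Theorem 5.1 is its Mond-Weir counterpart. For a standard class of control-affine problems, Theorem 4.1 gives a pointwise condition that is necessary and sufficient for weak and strong duality on all subproblems. Free end points are not treated.

The idea of regarding the dual as a control problem goes back to Pearson [12] and Kreindler [6]. We apply the needle variations of [13] to the primal *state*, which acts as a control in the dual. The use of the Hessian in Lemma 3.1 is classical [4, 7], and the sufficiency part of Theorem 4.1 is Arrow's argument [15].

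## 2. Preliminaries and the multiobjective control problem

Let $I=[a,b]$ and $w=(x,u)\in\mathbb R^n\times\mathbb R^r$. The functions $f,g,h$ of $(t,w)$ take values in $\mathbb R^p,\mathbb R^m,\mathbb R^n$. They are continuous together with their first and second derivatives in $w$. A prime denotes the Jacobian in $w$, so that $f'=(f_x,f_u)$. Vector inequalities are componentwise, and $e=(1,\dots,1)^T$.

States $x$ and costates $z$ are piecewise smooth, that is, continuous with piecewise continuous derivatives. Controls $u$ and multipliers $y$ are piecewise continuous. The proofs are unchanged if $y$ must be piecewise smooth, as in [4]. Given such functions, $I$ splits into finitely many closed intervals, called *pieces*, to which $\dot x,\dot z,u,y$ extend continuously. A condition stated for all $t$ is understood on every piece, end points included.

**Primal (CP):** Minimize $J(x,u)=\int_a^b f(t,x,u)\,dt$ subject to
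$$x(a)=\alpha,\quad x(b)=\beta,\quad \dot x=h(t,x,u),\quad g(t,x,u)\ge0. \tag{1}$$

Its feasible set is $K$. For $\omega=(x,u,z,y,\lambda)$ put
$$H(t,x,u,z,y,\lambda)=\lambda^Tf-z^Th-y^Tg,\qquad \Gamma(\omega)=\int_a^b\big[z^T(h-\dot x)+y^Tg\big]dt .$$
The gradients $H_x,H_u$ are columns, and $H''$ is the Hessian in $w$. Both duals of [4] have the constraints
$$x(a)=\alpha,\quad x(b)=\beta,\quad H_x=\dot z,\quad H_u=0,\quad y\ge0,\quad\lambda>0. \tag{2}$$

**Wolfe Dual (WCD):** Maximize $D(\omega)=J(x,u)-\Gamma(\omega)e$ subject to (2) and $\lambda^Te=1$.

**Mond-Weir Dual (MCD):** Maximize $J(x,u)$ subject to (2) and $\Gamma(\omega)\le0$.

**Definition 2.1.** A dual feasible point is *efficient* if no feasible point has a different objective vector that is at least as large in every component. It is *weakly efficient* if no feasible point is strictly better in every component. A *Kuhn-Tucker point* is a point satisfying (1), (2) and $y^Tg=0$.

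Proper efficiency is meant in the sense of Geoffrion, and it implies efficiency. A minimizer of $\lambda^TJ$ over $K$ with $\lambda>0$ is properly efficient [3, Theorem 1].

Fix $\omega^0=(x^0,u^0,z^0,y^0,\lambda^0)$ satisfying (2). Expressions such as $f(t)$ and $H''(t)$ are evaluated along $\omega^0$. For $\mu\in\mathbb R^p$ define the pointwise Lagrangian
$$\ell_\mu(t,x,u)=H(t,x,u,z^0,y^0,\mu)-H(t,x^0,u^0,z^0,y^0,\mu)-\dot z^{0T}(x-x^0). \tag{3}$$
Let $E=e^\perp$ for (WCD) and $E=\mathbb R^p$ for (MCD), and put
$$N=\{\nu\in E:\ f'(t)^T\nu=0\text{ for all }t\},\qquad \Lambda=\{\mu\in\lambda^0+N:\ \mu\ge0\}.$$
If the gradients of $f^1,\dots,f^p$ along $\omega^0$ are linearly independent as functions on $I$, then $\Lambda=\{\lambda^0\}$.

**Definition 2.2.** Let $0<\rho\le\infty$. A *branch of radius $\rho$* at $\omega^0$ is a function $v(t,x)$, defined for $|x-x^0(t)|<\rho$ and continuous over each piece, with the following properties: $v(t,x^0(t))=u^0(t)$, and at $(t,x,v(t,x),z^0(t),y^0(t),\lambda^0)$ the gradient $H_u$ vanishes and $H_{uu}$ is nonsingular.

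By the implicit function theorem, a branch of small radius exists if $H_{uu}(t)$ is nonsingular for all $t$. A branch is continuously differentiable in $x$ and is unique near $x^0(t)$. We write
$$\psi(t,x)=\ell_{\lambda^0}(t,x,v(t,x)),\quad\text{so that}\quad \psi_x=H_x(t,x,v(t,x),z^0,y^0,\lambda^0)-\dot z^0 .$$

## 3. Necessary optimality conditions

The following theorem concerns the dual problems. Its last conclusion carries the global information used later.

**Theorem 3.1 (Maximum principle for the duals).** *Let $\omega^0$ be weakly efficient for (WCD) or (MCD), and let $v$ be a branch of radius $\rho$. Then there exist $\mu\in\mathbb R^p_+$ and $\gamma\ge0$, not both zero, a piecewise smooth $d:I\to\mathbb R^n$ and a piecewise continuous $k:I\to\mathbb R^r$ such that, with $\nu=\mu-\gamma\lambda^0$ and $q=(d,k)$, the following hold along $\omega^0$:*
$$\dot d=\gamma(h-\dot x^0)+h'q,\qquad d(a)=d(b)=0, \tag{4}$$
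$$\gamma g+g'q\ge0,\qquad y^{0T}(\gamma g+g'q)=0, \tag{5}$$
$$H''q+f'^T\nu=0, \tag{6}$$
$$\int_a^b f'q\,dt\ \perp\ E. \tag{7}$$
*Moreover, for all $t$ and $|x-x^0(t)|<\rho$,*
$$\nu^T\big[f(t,x,v(t,x))-f(t)\big]+\gamma\psi(t,x)+\psi_x(t,x)^T\big[d(t)-\gamma(x-x^0(t))\big]\le0. \tag{8}$$
*For (WCD) one can take $\gamma=\mu^Te=1$.*

*Proof.* We first construct points satisfying (2). A *variation* consists of

* vectors $\zeta\in\mathbb R^n$ and $\theta\in E$;
* a function $\eta=\eta_1-\sigma y^0$, with $\eta_1\ge0$ smooth and $\sigma\ge0$ constant;
* finitely many triples $(t_j,\xi_j,\tau_j)$, with $t_j$ interior to a piece, $|\xi_j|<\rho$ and $\tau_j>0$. The $t_j$ need not be distinct.

For small $\varepsilon>0$ choose disjoint intervals $I_j$ of length $\varepsilon\tau_j$ within distance $O(\varepsilon)$ of $t_j$. Choose continuous piecewise linear $\chi_j:I\to[0,1]$ that vanish outside $I_j$ and equal $1$ on $I_j$ except on a set of measure $\varepsilon^2$. Put
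$$x^\varepsilon=x^0+\sum_j\chi_j\xi_j,\qquad y^\varepsilon=y^0+\varepsilon\eta,\qquad\lambda^\varepsilon=\lambda^0+\varepsilon\theta .$$

Apply the implicit function theorem on the compact set $|x-x^0(t)|\le\max_j|\xi_j|$ over each piece. It extends $v$ to a solution $\bar v(t,x,z,y,\lambda)$ of $H_u=0$, defined for $(z,y,\lambda)$ within a fixed distance of $(z^0(t),y^0(t),\lambda^0)$. This solution is continuous over each piece and uniformly Lipschitz in $(z,y,\lambda)$. Let $z^\varepsilon$ solve
$$\dot z=H_x\big(t,x^\varepsilon,\bar v(t,x^\varepsilon,z,y^\varepsilon,\lambda^\varepsilon),z,y^\varepsilon,\lambda^\varepsilon\big),\qquad z(b)=z^0(b)+\varepsilon\zeta .$$
At $z=z^0(t)$ the right side differs from $\dot z^0$ by $O(1)$ on the $I_j$ and by $O(\varepsilon)$ elsewhere. By Gronwall's inequality, $z^\varepsilon$ exists on $I$ and $z^\varepsilon-z^0=O(\varepsilon)$ uniformly. Set $u^\varepsilon=\bar v(t,x^\varepsilon,z^\varepsilon,y^\varepsilon,\lambda^\varepsilon)$, so that $u^\varepsilon=v(t,x^\varepsilon)+O(\varepsilon)$. The resulting point $\omega^\varepsilon$ satisfies (2), and also $\lambda^{\varepsilon T}e=1$ in the case of (WCD).

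Next we differentiate $J$ and $\Gamma$. For arbitrary $(\mu,\gamma)\in\mathbb R^{p+1}$ put $\nu=\mu-\gamma\lambda^0$, and define $q=(d,k)$ by
$$\dot d=\gamma(h-\dot x^0)+h'q,\qquad d(a)=0,\qquad H_{ux}d+H_{uu}k+f_u^T\nu=0, \tag{9}$$
with coefficients taken along $\omega^0$. Since $H_{uu}$ is nonsingular, $q$ is unique and linear in $(\mu,\gamma)$. Consider the function of $(t,x,u,z,y,\lambda)$
$$S=\mu^Tf-\gamma(z^Th+y^Tg)+H_x^T\big[d-\gamma(x-x^0)\big]+H_u^Tk+z^T(\gamma\dot x^0+\dot d).$$
For every $\omega$ satisfying (2), integration by parts gives
$$\mu^TJ-\gamma\Gamma=\int_a^bS\,dt-z(b)^Td(b).$$
Along $\omega^0$, relations (2) and (9) give
$$S_u=0,\qquad S_z=0,\qquad S_y=-(\gamma g+g'q),\qquad S_\lambda=f'q,$$
$$S_x=H_{xx}d+H_{xu}k+f_x^T\nu .$$
Let $W(t,x)$ be the left side of (8). Direct substitution shows that
$$W(t,x)=S(t,x,v(t,x),z^0,y^0,\lambda^0)-S(t,x^0,u^0,z^0,y^0,\lambda^0).$$
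Expand $S$ to first order outside the $I_j$, and use its continuity on the $I_j$. The right derivative of $(\mu^TJ-\gamma\Gamma)(\omega^\varepsilon)$ at $\varepsilon=0$ is then
$$-\zeta^Td(b)+\int_a^b\big[\theta^Tf'q-\eta^T(\gamma g+g'q)\big]dt+\sum_j\tau_jW\big(t_j,x^0(t_j)+\xi_j\big). \tag{10}$$
This holds for every $(\mu,\gamma)$, so $(J,\Gamma)$ has a right derivative $(\delta J,\delta\Gamma)$. Variations can be added, joining their lists of triples, and scaled by multiplying $\zeta,\theta,\eta,\tau_j$ by a positive number. By (10), the derivatives therefore form a convex cone in $\mathbb R^{p+1}$.

We now separate this cone from the directions of improvement.

* For (WCD), weak efficiency excludes $\delta J-\delta\Gamma\,e>0$. Hence there is $\mu\ge0$ with $\mu^Te=1$ such that (10), with $\gamma=1$, is nonpositive for every variation.
* For (MCD) with $\Gamma(\omega^0)=0$, it excludes $(\delta J,-\delta\Gamma)>0$. Hence (10) is always nonpositive for some nonzero $(\mu,\gamma)\ge0$.
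* For (MCD) with $\Gamma(\omega^0)<0$, it excludes $\delta J>0$, and the same holds with $\gamma=0$.

Varying $\zeta$ gives $d(b)=0$, and varying $\theta$ gives (7). The choices $\eta=\eta_1$ and $\eta=-y^0$ give (5). A single triple gives (8) in the interior of each piece, and continuity extends it to the end points. Finally, $W(t,\cdot)$ attains its maximum $0$ at $x^0(t)$. Since $S_u=0$ there, also $S_x=0$. Together with (9), this is (6). □

When $\gamma=1$, inequality (8) reads
$$\ell_\mu(t,x,v(t,x))\le\psi_x(t,x)^T\big(x-x^0(t)-d(t)\big). \tag{11}$$

**Lemma 3.1.** *Let $H''(t)$ be positive semidefinite for all $t$, or negative semidefinite for all $t$. If a piecewise continuous $q$ and $\nu\in E$ satisfy (6) and (7), then $H''q=0$ and $\nu\in N$.*

*Proof.* We have $\int_a^b q^TH''q\,dt=-\nu^T\int_a^b f'q\,dt=0$. Semidefiniteness gives $H''q=0$, and then (6) gives $f'^T\nu=0$. □

The weights $\mu$ in (11) need not equal $\lambda^0$. The next lemma deals with this.

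**Lemma 3.2.** *Let $\psi_\lambda:\mathbb R^n\to\mathbb R$ be indexed by a compact set $L\subset\mathbb R^p$. Suppose that $\psi_\lambda(x)$ and $\nabla\psi_\lambda(x)$ are continuous in $(\lambda,x)$ and vanish at $x=x_0$. Put $\Psi=\min_{\lambda\in L}\psi_\lambda$. If*
$$\Psi(x)\le\nabla\psi_\lambda(x)^T(x-x_0)\quad\text{for all }x\text{ and all }\lambda\in L, \tag{12}$$
*then $\Psi\ge0$.*

*Proof.* Fix $\xi$. For $s>0$ put $\varphi(s)=\Psi(x_0+s\xi)/s$. This function is continuous and, by compactness of $L$, tends to $0$ as $s\downarrow0$. Let $G(s)=\int_0^s\varphi$. Integrating (12) along the ray gives $\psi_\lambda(x_0+s\xi)\ge G(s)$ for every $\lambda$. Taking the minimum over $\lambda$ gives $sG'(s)\ge G(s)$. Thus $G(s)/s$ is nondecreasing, and its limit at $0$ is $0$. Hence $\Psi(x_0+s\xi)\ge G(s)\ge0$. □

## 4. Wolfe type duality

We begin with weak and strong duality, for problems satisfying the following condition.

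**(C)** $h$ is affine in $u$, each $g^j$ is concave in $u$, and the eigenvalues of each $f^i_{uu}$ are bounded below by a positive constant.

Let $y\ge0$, $\lambda\ge0$ and $\lambda^Te=1$. Under (C), $H$ has a unique critical point $v(t,x,z,y,\lambda)$ in $u$, and this is its minimizer. It is continuous, and continuously differentiable in $(x,z)$. The *minimized Hamiltonian* $M=\min_uH$ satisfies $M_x=H_x|_{u=v}$.

A *subproblem* of (CP) is obtained by choosing a closed subinterval of $I$, arbitrary end points $\alpha,\beta$, and a continuous right hand side $c(t)$ in the constraint $g\ge c$. Its dual is (WCD) with $g-c$ in place of $g$.

**Theorem 4.1 (Weak and strong duality).** *Under (C), the following are equivalent.*

(i) *$M(t,\cdot,z,y,\lambda)$ is convex for all $t,z$, all $y\ge0$ and all $\lambda>0$ with $\lambda^Te=1$.*

(ii) *In no subproblem are there a primal feasible $(\hat x,\hat u)$ and a dual feasible $\omega$ with $J(\hat x,\hat u)\le D(\omega)$ and $J(\hat x,\hat u)\neq D(\omega)$.*

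(iii) *In every subproblem, every Kuhn-Tucker point with $\lambda^Te=1$ is weakly efficient for the dual.*

*When these hold, such points are efficient for the dual.*

*Proof.* (i) ⇒ (ii). Dual feasibility gives $u=v(t,x,z,y,\lambda)$ and $\dot z=M_x$. Suppress the arguments $t,z,y,\lambda$. Primal feasibility and integration by parts give
$$\begin{aligned}\lambda^T\big[J(\hat x,\hat u)-D(\omega)\big]&\ge\int\big[H(\hat x,\hat u)-H(x,u)+z^T(\dot{\hat x}-\dot x)\big]dt\\&\ge\int\big[M(\hat x)-M(x)-M_x(x)^T(\hat x-x)\big]dt\ge0 .\end{aligned}$$
Since $\lambda>0$, (ii) follows.

(ii) ⇒ (iii). At a Kuhn-Tucker point $D=J$, so (ii) makes this point efficient.

(iii) ⇒ (i). Fix $t_0<b$, $x_0$, $z_0$, $y_0\ge0$ and $\lambda_0>0$ with $\lambda_0^Te=1$. Put $u_0=v(t_0,x_0,z_0,y_0,\lambda_0)$ and
$$L=\{\lambda\ge0:\ \lambda^Te=1,\ f'(t_0,x_0,u_0)^T(\lambda-\lambda_0)=0\}.$$
For $\lambda\in L$ we have $v(t_0,x_0,z_0,y_0,\lambda)=u_0$, and $\pi=M_x(t_0,x_0,z_0,y_0,\lambda)$ does not depend on $\lambda$. Define
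$$\psi_\lambda(x)=M(t_0,x,z_0,y_0,\lambda)-M(t_0,x_0,z_0,y_0,\lambda)-\pi^T(x-x_0).$$
We verify (12) for this family.

Take $\lambda\in L$ with $\lambda>0$. Solve $\dot x=h$, $\dot z=H_x$, with $y=y_0$ and $u=v(t,x,z,y_0,\lambda)$, starting from $(x_0,z_0)$ at $t_0$. For small $\tau$, this solution is a Kuhn-Tucker point of the subproblem on $[t_0,t_0+\tau]$ with its own end points and with $c(t)=g(t,x(t),u(t))$. It has a branch of infinite radius. By (iii), Theorem 3.1 supplies $\mu_\tau$ and $q_\tau=(d_\tau,k_\tau)$, with $\gamma=1$.

Let $\tau\downarrow0$ along a sequence for which $\mu_\tau\to\mu$, and put $\nu=\mu-\lambda$. By (9), $d_\tau=O(\tau)$ and $k_\tau\to-H_{uu}^{-1}f_u^T\nu$ uniformly, the matrices being evaluated at $t_0$. Multiply (7) by $(\mu_\tau-\lambda)/\tau\in E$ and pass to the limit. This gives
$$\nu^Tf_uH_{uu}^{-1}f_u^T\nu=0 .$$
Hence $f_u^T\nu=0$ and $q_\tau\to0$. Now (6) at $t_0$ gives $f'^T\nu=0$, so $\mu\in L$.

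Since $d_\tau(t_0)=0$, the limit of (11) at $t_0$ has right side $\nabla\psi_\lambda(x)^T(x-x_0)$. Its left side is at least $\psi_\mu(x)$, because $M$ is the minimum of $H$ over $u$. Thus (12) holds for the positive elements of $L$. These are dense in $L$, so it holds for all of $L$.

Lemma 3.2 gives $\psi_{\lambda_0}\ge0$. As $x_0$ was arbitrary, $M(t_0,\cdot,z_0,y_0,\lambda_0)$ lies above all its tangent planes and is convex. The case $t_0=b$ follows by continuity. □

Condition (i) is Arrow's condition. Under (C), it is implied by every hypothesis, of invexity type or otherwise, that yields weak duality on all subproblems. In the most common case it is very restrictive.

**Corollary 4.1.** *Let $f^i=V^i(t,x)+\frac12|u|^2$ and $h=A(t,x)+B(t,x)u$, with no inequality constraints. Weak duality holds for all subproblems if and only if each $V^i$ is convex in $x$, $A$ is affine in $x$, and $BB^T$ is independent of $x$.*

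*Proof.* Here $M=\lambda^TV-z^TA-\frac12|B^Tz|^2$, so the conditions imply (i). Conversely, assume (i) and replace $z$ by $sz$ with $s\to\infty$. Then $-|B^Tz|^2$ is convex and bounded above on $\mathbb R^n$, hence constant in $x$. The same limit now shows that $\pm z^TA$ are convex, so $A$ is affine. Finally take $z=0$ and let $\lambda$ tend to each coordinate vector. □

Converse duality does not require Arrow's condition, or (C). We use the following hypotheses at $\omega^0$.

**(A1)** $H_{uu}(t)$ is nonsingular for all $t$, and for almost every $t$ at least one of the following holds:

* $H''(t)$ is positive definite;
* $(x^0(t),u^0(t))$ is a local minimizer of $\ell_\mu(t,\cdot,\cdot)$ for each $\mu\in\Lambda$, and $\psi(t,\cdot)$ does not vanish identically on any segment issuing from $x^0(t)$.

**(A2)** There is a function $v(t,x,\mu)$ on $I\times\mathbb R^n\times\Lambda$, continuous over each piece and with $v(t,x^0(t),\mu)=u^0(t)$, which minimizes $H(t,x,\cdot,z^0(t),y^0(t),\mu)$ over $\mathbb R^r$ and at which $H_{uu}$ is positive definite.

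When $\Lambda=\{\lambda^0\}$, the second alternative in (A1) holds at every strict local minimizer of $\ell_{\lambda^0}$, however degenerate in $x$. Hypothesis (A2) is the usual regularity of the Hamiltonian in the control. It follows from (C), whatever the dependence of the data on $x$.

**Theorem 4.2 (Converse duality).** *Let $\omega^0$ be a weakly efficient solution of (WCD).*

(a) *If (A1) holds, or if $H''(t)$ is negative definite for all $t$, then $\omega^0$ is a Kuhn-Tucker point. In particular $(x^0,u^0)\in K$ and $J(x^0,u^0)=D(\omega^0)$.*

(b) *If (A1) and (A2) hold, then for every $\mu\in\Lambda$ we have $\ell_\mu\ge0$ on $I\times\mathbb R^n\times\mathbb R^r$, and $(x^0,u^0)$ minimizes $\mu^TJ$ over $K$. In particular $(x^0,u^0)$ is a properly efficient solution of (CP).*

*Proof.* (a) Apply Theorem 3.1 with a branch of small radius and $\gamma=1$. Under (A1), $H''$ is positive semidefinite almost everywhere, hence everywhere. So in either case Lemma 3.1 gives $H''q=0$ and $\nu\in N$, that is, $\mu\in\Lambda$. Wherever $H''(t)$ is definite, $q(t)=0$.

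Let $t$ satisfy the second alternative of (A1), and suppose $d(t)\ne0$. Put $x_s=x^0(t)+sd(t)$. For small $s>0$, local minimality and (11) give
$$0\le\ell_\mu(t,x_s,v(t,x_s))\le-(1-s)\frac{d}{ds}\psi(t,x_s).$$
Hence $\psi(t,x_s)\le0$ for small $s$. Local minimality of $\ell_{\lambda^0}$ gives the opposite inequality. So $\psi(t,\cdot)$ vanishes on a segment, which is excluded. Thus $d(t)=0$, and $H''q=0$ gives $H_{uu}k=0$, so $k(t)=0$.

Therefore $q=0$ almost everywhere, hence everywhere. Relations (4) and (5) become $\dot x^0=h$, $g\ge0$ and $y^{0T}g=0$, which proves (a).

(b) The set $\Lambda$ is compact. Its subset $\Lambda_+=\{\lambda\in\Lambda:\lambda>0\}$ is convex, open in $\lambda^0+N$ and dense in $\Lambda$. For $\lambda\in\Lambda_+$, the point $\omega_\lambda=(x^0,u^0,z^0,y^0,\lambda)$ is dual feasible and has the same objective value as $\omega^0$. It is therefore weakly efficient. By (A2), $v(\cdot,\cdot,\lambda)$ is a branch of infinite radius at $\omega_\lambda$.

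The Hessian $H''_\lambda$ along $\omega_\lambda$ may be indefinite, so Lemma 3.1 does not apply to it directly. We use analytic continuation in $\lambda$ instead. For $\lambda\in\Lambda_+$ and $\nu\in E$, let $q_{\lambda,\nu}=(d,k)$ solve
$$\dot d=h'q,\qquad d(a)=0,\qquad H_{ux}d+H_{uu}k+f_u^T\nu=0,$$
with coefficients along $\omega_\lambda$. Let $\Pi$ be the orthogonal projection onto $E$, and put
$$Q_\lambda(\nu)=\int_a^b\big|H''_\lambda q_{\lambda,\nu}+f'^T\nu\big|^2dt+\Big|\Pi\int_a^bf'q_{\lambda,\nu}\,dt\Big|^2 .$$
The matrix $H''_\lambda$ is affine in $\lambda$, and its block $H_{uu}$ is invertible uniformly in $t$. Hence $q_{\lambda,\nu}$ is linear in $\nu$ and real analytic in $\lambda$, in the uniform norm. So $Q_\lambda$ is a nonnegative quadratic form with analytic coefficients.

If $\nu\in N$, then $q_{\lambda,\nu}=0$ and $f'^T\nu=0$. Thus $Q_\lambda$ is well defined on $E/N$. By Lemma 3.1, $Q_{\lambda^0}$ is positive definite on $E/N$. The determinant of $Q_\lambda$ on $E/N$, taken as $1$ if $E=N$, is therefore analytic and not identically zero. Consequently $Q_\lambda$ is positive definite on $E/N$ for $\lambda$ in a dense subset of $\Lambda_+$.

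Take $\lambda$ in this subset and apply Theorem 3.1 at $\omega_\lambda$, obtaining $\mu$, $\nu$ and $q$. Since $h=\dot x^0$ by (a), relations (4) and (6) show that $q=q_{\lambda,\nu}$. By (6) and (7), $Q_\lambda(\nu)=0$. Hence $\nu\in N$, $q=0$ and $\mu\in\Lambda$.

Fix $t$. For $\lambda\in\Lambda$ write
$$\psi_\lambda(x)=\ell_\lambda(t,x,v(t,x,\lambda))=\min_u\ell_\lambda(t,x,u),\qquad\Psi=\min_{\lambda\in\Lambda}\psi_\lambda .$$
These functions and their gradients are continuous in $(\lambda,x)$ and vanish at $x^0(t)$. For $\lambda$ in the dense subset, (11) gives
$$\Psi(x)\le\ell_\mu(t,x,v(t,x,\lambda))\le\nabla\psi_\lambda(x)^T(x-x^0(t)).$$
By continuity, the inequality between the outer terms holds for all $\lambda\in\Lambda$. Lemma 3.2 gives $\Psi\ge0$, so $\ell_\mu\ge0$ for all $\mu\in\Lambda$.

Finally, let $(x,u)\in K$ and $\mu\in\Lambda$. Then $y^{0T}g(t,x,u)\ge0$, with equality at $(x^0,u^0)$. Integrating by parts,
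$$\mu^TJ(x,u)-\mu^TJ(x^0,u^0)\ge\int_a^b\ell_\mu(t,x(t),u(t))\,dt\ge0 .$$
The choice $\mu=\lambda^0>0$ gives proper efficiency. □

**Remark 4.1.** Part (a) recovers [4, Theorem 4.3], with the Hessian there of one sign on $I$, without the closed range hypothesis and without (A2). Indeed, the invexity assumed in [4] gives $\lambda^{0T}J(x,u)\ge\lambda^{0T}D(\omega^0)$ on $K$ (inequality (12) of that paper), and (a) gives $D(\omega^0)=J(x^0,u^0)$. Part (b) shows that invexity can be deleted under (A1) and (A2).

**Remark 4.2.** If $\Lambda=\{\lambda^0\}$, the proof of (b) gives $0\le\psi\le\psi_x^T(x-x^0)$. Thus $\psi(t,\cdot)$ is star-convex about $x^0(t)$ in the sense of [11].

In the examples, $I=[0,1]$, $\alpha=\beta=0$, and there are no inequality constraints. Every dual feasible point then has $\lambda^TD=\int_0^1(H-x^TH_x)\,dt$. If $h=u$ and each $f^i$ equals $V(t,x)+\frac12|u|^2$ plus a term linear in $u$ and independent of $x$, this becomes
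$$\lambda^TD=\int_0^1\big[V-x^TV_x-\tfrac12|u|^2\big]dt. \tag{13}$$

**Example 4.1.** Let $n=r=p=2$, $h=u$ and $f^{1,2}=V+\frac12|u|^2\pm tu_1$, where $V=x_1^4-x_1^2x_2^2+x_2^4$. Since $V-x^TV_x=-3V\le0$, formula (13) shows that $x=u=z=0$, $\lambda=(\frac12,\frac12)$ is efficient for (WCD). Here $\Lambda$ is a single point, and (A1) and (A2) hold. However, $M$ is not convex and $H''(t)$ is singular for every $t$.

**Example 4.2.** Neither part of the second alternative in (A1) can be dropped. Let $n=r=p=1$, $h=u$ and $f=V+\frac12u^2$, and put $s(t)=t(1-t)$. Consider $x=s$, $u=z=0$, which violates the state equation.

If $V=0$, this point is dual optimal by (13). It minimizes $\ell_{\lambda^0}$, but $\psi\equiv0$.

If $V=(x-s)^3(x+s)$, then
$$V-xV_x=-(x-s)^2\big(2x^2+(x+s)^2\big)\le0,$$
so the point is again dual optimal. Now $H''$ is positive semidefinite and $\psi=V$ vanishes on no segment, but local minimality fails.

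**Example 4.3.** Hypothesis (A2) cannot be dropped from (b). The function
$$\phi(s_1,s_2)=s_1^2+s_2^2(1+s_1)^3 \tag{14}$$
is unbounded below. Its only critical point is the origin, where its Hessian is positive definite. Let $n=p=1$, $r=3$, $h=u_3$ and $f=x^2+u_3^2+\phi(u_1,u_2)$. Dual feasibility forces $u_1=u_2=0$ and $D=-\int_0^1(x^2+u_3^2)\,dt$. So $x=u=z=0$ is dual optimal and satisfies (A1), while (CP) is unbounded below.

## 5. Mond-Weir type duality

For (MCD) we have $E=\mathbb R^p$, and $N$, $\Lambda$, (A1) and (A2) are understood accordingly. We add one hypothesis.

**(A3)** No nonzero $\mu\ge0$ satisfies $f'(t)^T\mu=0$ for all $t$.

**Theorem 5.1 (Converse duality).** *Let $\omega^0$ be a weakly efficient solution of (MCD) satisfying (A1) and (A3). Then $\omega^0$ is a Kuhn-Tucker point. If (A2) also holds, then $(x^0,u^0)$ minimizes $\mu^TJ$ over $K$ for every $\mu\in\Lambda$, and is a properly efficient solution of (CP).*

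*Proof.* The proof of Theorem 4.2 used the particular form of (WCD) only to know that $\Lambda$ is compact and that $\gamma=1$.

The recession cone of the closed convex set $\Lambda$ is $N\cap\mathbb R^p_+$, which is $\{0\}$ by (A3). So $\Lambda$ is compact.

Theorem 3.1 is applied at $\omega^0$, and at the points $\omega_\lambda$ for which $Q_\lambda$ is positive definite on $E/N$. These points are feasible for (MCD) with the same value, because $J$ and $\Gamma$ do not depend on $\lambda$. In each application, the conclusion $\nu=\mu-\gamma\lambda\in N$ is reached without using the value of $\gamma$. It follows from Lemma 3.1 at $\omega^0$, and from $Q_\lambda(\nu)=0$ at $\omega_\lambda$. If $\gamma=0$, then $\mu$ is a nonzero nonnegative element of $N$, contrary to (A3). So $\gamma>0$. Relations (4)–(8) are homogeneous in $(\mu,\gamma,q)$, and we may take $\gamma=1$. Then $\mu\in\Lambda$, and the remaining steps apply unchanged. □

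Compared with [4, Theorem 6.3], the closed range, pseudo-invexity and quasi-invexity hypotheses are absent, and linear independence is weakened to (A3). In their place, the last conclusion needs (A2). That theorem also admits indefinite nonsingular Hessians, which (A1) does not cover.

## 6. Mathematical programming

Theorem 4.2(b) does not carry over to static problems without further assumptions. Consider the minimization of the function $\phi$ in (14) over $\mathbb R^2$. Its Wolfe dual is to maximize $\phi$ subject to $\nabla\phi=0$. The origin is the only dual feasible point, so it is dual optimal, and the Hessian there is positive definite. Yet it does not solve the primal problem.

Now use the same function as a state cost, taking $f=\phi(x)+\frac12|u|^2$, $h=u$ and $\alpha=\beta=0$. The point $x=u=z=0$ is a Kuhn-Tucker point satisfying (A1) and (A2), but $\ell_{\lambda^0}$ takes negative values. By Theorem 4.2(b), it is not dual optimal.

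The difference lies in the dual constraint. In a static problem it confines $x$ to the critical points of the Lagrangian. In a control problem $\dot z$ can absorb any value of $H_x$ for a short time, so dual efficiency tests the Hamiltonian at every state.

## References

[1] Antczak, T., Arana Jiménez, M., *Sufficient optimality criteria and duality for multiobjective variational control problems with B-(p,r)-invex functions*, Opuscula Math. **34** (2014), 665–682.

[2] Arana-Jiménez, M., Ruiz-Garzón, G., Rufián-Lizana, A., Osuna-Gómez, R., *A necessary and sufficient condition for duality in multiobjective variational problems*, European J. Oper. Res. **201** (2010), 672–681.

[3] Geoffrion, A. M., *Proper efficiency and the theory of vector maximization*, J. Math. Anal. Appl. **22** (1968), 618–630.

[4] Gulati, T. R., Husain, I., Ahmed, A., *Optimality conditions and duality for multiobjective control problems*, J. Appl. Anal. **11** (2005), 225–245.

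[5] Husain, I., Ahmed, A., Ahmad, B., *Sufficiency and duality in control problems with generalized invexity*, J. Appl. Anal. **14** (2008), 27–42.

[6] Kreindler, E., *Reciprocal optimal control problems*, J. Math. Anal. Appl. **14** (1966), 141–152.

[7] Mangasarian, O. L., *Nonlinear Programming*, McGraw-Hill, New York, 1969.

[8] Martin, D. H., *The essence of invexity*, J. Optim. Theory Appl. **47** (1985), 65–76.

[9] Mond, B., Hanson, M. A., *Duality for control problems*, SIAM J. Control **6** (1968), 114–120.

[10] Mond, B., Smart, I., *Duality and sufficiency in control problems with invexity*, J. Math. Anal. Appl. **136** (1988), 325–333.

[11] Nesterov, Yu., Polyak, B. T., *Cubic regularization of Newton method and its global performance*, Math. Program. **108** (2006), 177–205.

[12] Pearson, J. D., *Reciprocity and duality in control programming problems*, J. Math. Anal. Appl. **10** (1965), 388–408.

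[13] Pontryagin, L. S., Boltyanskii, V. G., Gamkrelidze, R. V., Mishchenko, E. F., *The Mathematical Theory of Optimal Processes*, Interscience, New York, 1962.

[14] Rockafellar, R. T., *Conjugate convex functions in optimal control and the calculus of variations*, J. Math. Anal. Appl. **32** (1970), 174–222.

[15] Seierstad, A., Sydsæter, K., *Sufficient conditions in optimal control theory*, Internat. Econom. Rev. **18** (1977), 367–391.
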